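\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\title{The Exact Convergence Rates of Unconstrained Heavy-ball Methods,\\ and Why Momentum Needs Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a bounded domain, Polyak's heavy-ball (HB) momentum with weight $\frac{t}{t+2}$ removes the logarithmic factor from the last-iterate error of stochastic gradient descent (SGD). In practice, however, HB is run without projection. We determine, up to absolute constants, all the rates it can then attain on Lipschitz convex problems. A nonincreasing rate $r_t$ is attained by some nonnegative step sizes and momentum parameters if and only if $\sum_t(tr_t)^{-2}<\infty$. This excludes $O(1/\sqrt t)$ and even $O(\sqrt{\log t/t})$. Whenever $\sqrt t\,r_t$ is nondecreasing, plain SGD attains the same rates, so the acceleration disappears together with the projection. The lower bound covers adaptive HB and Adam, already in dimension one. For scalar step sizes it also holds with exact subgradients and for every output rule, which shows that the logarithm in the textbook bound for the subgradient method is real. Parameters of arbitrary sign cannot reach $O(\sqrt{\log t/t})$ either. Finally, we quantify how much weight decay restores the optimal rate, and prove that weight decay without momentum never does.
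\end{abstract}

\section{Introduction}

Most training algorithms in use today contain the heavy-ball (HB) momentum of \citet{polyak}, either directly or combined with adaptive step sizes \citep{duchi,adam}. They usually return the last iterate, and they are often stopped or continued without a budget fixed in advance. One therefore wants a single parameter schedule under which the error of the $t$-th iterate is small for every $t$. Following \citet{tao21}, we call such a guarantee \emph{individual convergence}. For Lipschitz convex problems, no dimension-free rate can be better than $O(1/\sqrt t)$ \citep{ny}.

On a bounded domain, momentum provably helps. Projected SGD with the usual step sizes has individual rate $\Theta(\log t/\sqrt t)$ \citep{sz,harvey}. The logarithm can be removed when the horizon is known \citep{jain,zg}, but the best horizon-free step sizes give $\Theta(\sqrt{\log t/t})$ \citep{ks}. By contrast, \citet{tao21} gave an $O(1/\sqrt t)$ bound for projected HB and its adaptive variant with momentum parameter $\beta_t=\frac{t}{t+2}$, and recommended this schedule for deep learning.

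Deep networks are trained without projection, and there the picture is much less complete.
\begin{itemize}
\item The horizon-free bounds for unconstrained stochastic HB contain a logarithmic factor \citep{sebbouh}. The lower bound of \citet{llo} treats constant momentum with polynomial step sizes. It leaves open whether an increasing, adaptive or irregular schedule is optimal.
\item A similar gap exists for the averaged and the best iterate. The textbook bound for the unconstrained subgradient method with step sizes $1/\sqrt t$ is $O(\log t/\sqrt t)$ \citep{nesbook}. Last-iterate lower bounds do not show that this logarithm is needed.
\item Methods that combine momentum with shrinkage towards the starting point do attain $O(1/\sqrt t)$ \citep{ns,llo}. These results do not say whether the shrinkage is necessary, or how much of it is required.
\end{itemize}

We answer these questions as follows.
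\begin{itemize}
\item For any target $r_t$, the smallest $K$ for which HB with nonnegative parameters has error at most $Kr_t$ at all times is, up to absolute factors,
\begin{equation}\label{eq:B}
B(r)=\Big(\sum_{t\ge1}\frac{1}{t^2\,\bar r_t^{\,2}}\Big)^{1/2},\qquad \bar r_t=\min_{s\le t}r_s .
\end{equation}
Adaptive HB, Adam and Nesterov's method do no better. For regular targets SGD does equally well (Theorem \ref{thm:main}).
\item The same obstruction holds without noise, and for any output computed from the run (Theorem \ref{thm:any}). Negative momentum and negative step sizes cannot attain $O(\sqrt{\log t/t})$ (Theorem \ref{thm:signed}).
\item With weight decay, the series (\ref{eq:B}) is replaced by its largest partial sum over one half-life of the decay (Theorem \ref{thm:wd}). Without momentum, no weight decay gives $o(\sqrt{\log t/t})$ (Theorem \ref{thm:nomom}).
\end{itemize}

The mechanism is simple. To keep pace with $1/\sqrt t$, a method must accept a fixed amount of squared displacement in flat directions each time $t$ doubles. Momentum delays this displacement but does not undo it. We prove the main characterization and Theorem \ref{thm:any} in Section \ref{sec:main}. The remaining proofs are in the supplementary material.

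\section{Problem Statement and Related Work}

We consider $\min_{\w\in\R^d}f(\w)$ for a convex $f$, starting from $\w_0=\w_1=\mathbf 0$. At step $t$ an oracle returns a vector $\hg_t$.

\medskip\noindent{\bf Assumption 1.} {\it The function $f$ is $M$-Lipschitz and has a minimizer with $\|\w^*\|\le R$. Conditionally on the past, $\hg_t$ has its mean in $\partial f(\w_t)$ and $\E\|\hg_t\|^2\le M^2$.}

\medskip
The method may know $M$ and $R$. We rescale so that $M=R=1$; in general all errors are multiplied by $MR$. The worst-case individual error of a method is
$$
\Err_t=\sup\ \E f(\w_t)-f(\w^*),
$$
where the supremum is over all dimensions, functions and oracles satisfying Assumption 1. A \emph{target} is a sequence $r_t\in(0,\infty]$ that is not identically $\infty$. The value $\infty$ means that nothing is required at that time. A target is \emph{regular} if it is finite and nonincreasing and $\sqrt t\,r_t$ is nondecreasing.

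Unconstrained HB is the iteration
\begin{equation}\label{eq:hb}
\w_{t+1}=\w_t-\alpha_t\hg_t+\beta_t(\w_t-\w_{t-1}).
\end{equation}
It is an example of a \emph{linear method},
\begin{equation}\label{eq:lin}
\w_t=-\sum_{s<t}H_{t,s}\,\hg_s ,
\end{equation}
whose coefficients do not depend on $d$. For HB we have $H_{t+1,s}-H_{t,s}=\alpha_s\beta_{s+1}\cdots\beta_t$ when $s\le t$. Throughout, $H_{t,s}=0$ for $s\ge t$.

We call a linear method \emph{cumulative} if
$$
0\le H_{t,s}\le H_{t+1,s}\quad\text{for all }s,t,
$$
that is, if each step is a nonnegative combination of past negative gradients. SGD, HB and Nesterov's method are cumulative for all nonnegative parameters, including $\beta_t>1$.

We also allow adaptive coefficients. In a \emph{norm-adaptive} method, $H_{t,s}$ is a function of the norms of the past gradients. In an \emph{Adam-type} method, it is a diagonal matrix that depends on the absolute values of their coordinates. AdaGrad, RMSProp, Adam, AMSGrad and the adaptive HB of \citet{tao21} are cumulative Adam-type methods, for any nonnegative step sizes and any schedules of moving-average parameters in $[0,1)$.

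For an adaptive method, $H_{t,s}$ will denote the deterministic number obtained when $d=1$ and all $|\hg_s|=1$. A norm-adaptive method uses the same numbers in any dimension when all $\|\hg_s\|=1$. We write $H_t=(H_{t,s})_{s\ge1}$ and
$$
S_t=\sum_s|H_{t,s}|,\qquad \rho_t=\sqrt{1+\|H_t\|^2}.
$$

The closest earlier results are those of \citet{ks}, for projected SGD with arbitrary step sizes, and of \citet{llo}, for constant momentum. Both build on \citet{harvey} and exploit the gradients received shortly before time $t$. That effect is removed by averaging or by $\beta_t=\frac t{t+2}$. The obstruction studied here comes from the distant past and survives both.

In adversarial online learning, time-varying step sizes are known to fail on unbounded domains \citep{op}. Dual averaging \citep{nesda} and stabilization \citep{fang} repair this by pulling towards the starting point. Those lower bounds use changing losses and do not apply to a fixed objective. We also recall that a series equivalent to (\ref{eq:B}) appears in a 2026 preprint on time-uniform high-probability bounds for plain SGD on smooth convex problems. We have not been able to confirm that reference, and we claim no priority for the series test in the stochastic case without momentum.

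\section{Individual Convergence of HB without Projection}\label{sec:main}

We need two classical inequalities and three short lemmas.

\begin{Lemma}\label{lem:classic}
(a) \citep{hlp} For every $a\in\ell^2$,
$$
\sum_{t\ge1}\Big(\frac1t\sum_{k\le t}a_k\Big)^2\le4\|a\|^2,\qquad
\sum_{t\ge1}\Big(\sum_{k\ge t}\frac{a_k}{k}\Big)^2\le4\|a\|^2 .
$$
(b) \citep{szarek} If $\xi_k$ are independent uniform signs and $a$ is a finite real sequence, then $\E|\sum_ka_k\xi_k|\ge\|a\|/\sqrt2$.
\end{Lemma}

\begin{Lemma}\label{lem:oned}
Every linear method, adaptive or not and with coefficients of any sign, satisfies
$$
\Err_t\ge\frac{\rho_t^2}{20(\rho_t+S_t)} .
$$
The bound is witnessed in dimension one, by a function with $0\le f''\le1$ and gradients in $\{-1,1\}$.
\end{Lemma}

\noindent{\bf Proof.} Let $\varepsilon=\frac{\rho_t}{4(\rho_t+S_t)}\le\frac14$ and
$$
f(w)=\varepsilon\Big(\sqrt{(w-1)^2+\tfrac1{16}}-\tfrac14\Big).
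$$
Then $\min f=f(1)=0$, $|f'|\le\varepsilon$, $0\le f''\le4\varepsilon$, and $f(w)\ge\varepsilon(|w-1|-\frac14)$.

Let $U_s$ be independent and uniform on $[-1,1]$. Put $\hat g_s=\operatorname{sign}(U_s+f'(w_s))$ and $\xi_s=\operatorname{sign}(U_s)$. The oracle is unbiased, and $\E|\hat g_s-\xi_s|\le\varepsilon$. Since $|\hat g_s|=1$ almost surely, (\ref{eq:lin}) holds with the deterministic coefficients $H_{t,s}$. By symmetry and Lemma \ref{lem:classic}(b),
$$
\E|w_t-1|\ge\E\Big|1+\sum_sH_{t,s}\xi_s\Big|-\varepsilon S_t\ge\frac{\rho_t}{\sqrt2}-\frac{\rho_t}4 .
$$
As $\rho_t\ge1$, we get $\E f(w_t)\ge\varepsilon\rho_t(\frac1{\sqrt2}-\frac12)\ge\varepsilon\rho_t/5$. \hfill$\square$

\medskip
Lemma \ref{lem:oned} concerns one time $t$. To link different times, we summarize a cumulative method by a single sequence. Since $\|H_t\|$ is nondecreasing, the sets
$$
G_0=\{t:\|H_t\|<1\},\qquad G_j=\{t:2^{j-1}\le\|H_t\|<2^j\}\quad(j\ge1)
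$$
are consecutive intervals, possibly empty or infinite. Define
\begin{equation}\label{eq:h}
h^{(j)}_s=\sup_{t\in G_j}H_{t,s},\qquad h=\frac12\sum_{j\ge0}4^{-j}h^{(j)},\qquad \Phi_t=1+\sum_{s<t}h_s ,
\end{equation}
with $h^{(j)}=0$ if $G_j$ is empty.

\begin{Lemma}\label{lem:h}
For cumulative coefficients,
$$
\sum_{t\ge1}\Big(\frac{\Phi_t}{t}\Big)^2\le8\qquad\text{and}\qquad\frac{\rho_t+S_t}{\rho_t^2}\le8\Phi_t\quad\text{for all }t.
$$
\end{Lemma}

\noindent{\bf Proof.} Monotone convergence gives $\|h^{(j)}\|\le2^j$, so $\|h\|\le\frac12\sum_j2^{-j}=1$. The first claim is Lemma \ref{lem:classic}(a) for the sequence $(1,h_1,h_2,\dots)$. If $t\in G_j$, then $\rho_t^2\ge4^{j-1}$ and
$$
S_t\le\sum_{s<t}h^{(j)}_s\le2\cdot4^j\sum_{s<t}h_s .
$$
Together with $1/\rho_t\le1$, this gives the second claim. \hfill$\square$

\medskip
For upper bounds we use the sequence
$$
\z_t=\w_t+t(\w_t-\w_{t-1}),
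$$
as do \citet{tao21} and \citet{sebbouh}. For $\theta_t=1$ the next lemma is their Lyapunov argument. The factor $\theta_t$ will be needed in Section \ref{sec:wd}.

\begin{Lemma}\label{lem:lyap}
Suppose that $\z_{t+1}=\theta_t(\z_t-\eta_t\hg_t)$, with deterministic $0<\theta_t\le1$ and $0<\eta_{t+1}\le\theta_t\eta_t$. Then
$$
2(T+1)\eta_{T+1}\,\Err_T\le1+2\eta_1+\sum_{t=1}^T\eta_t^2\prod_{k=t}^T\theta_k .
$$
\end{Lemma}

\noindent{\bf Proof.} Put $\delta_t=\E f(\w_t)-f(\w^*)$ and $D_t=\E\|\z_t-\w^*\|^2$. Convexity of $f$ gives
$$
\E\langle\hg_t,\z_t-\w^*\rangle\ge\delta_t+t(\delta_t-\delta_{t-1}).
$$
Since $\|\theta\x-\w^*\|^2\le\theta\|\x-\w^*\|^2+1-\theta$ for $\theta\in[0,1]$, we obtain
$$
D_{t+1}\le\theta_t\big[D_t-2\eta_t(t+1)\delta_t+2\eta_tt\delta_{t-1}+\eta_t^2\big]+1-\theta_t .
$$
Hence $\mathcal L_t=D_t+2\eta_tt\delta_{t-1}-1$ satisfies $\mathcal L_{t+1}\le\theta_t(\mathcal L_t+\eta_t^2)$. Iterate this from $\mathcal L_1\le2\eta_1$ and drop $D_{T+1}\ge0$. \hfill$\square$

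\begin{Theorem}\label{thm:main}
Let $r$ be a target and let $B(r)$ be given by (\ref{eq:B}).
\begin{enumerate}
\item[(i)] If a cumulative method, adaptive or not, has $\Err_t\le Kr_t$ for all $t$, then $K\ge B(r)/453$.
\item[(ii)] If $B(r)<\infty$, then HB (\ref{eq:hb}) with
$$
\beta_t=\frac t{t+2},\qquad\alpha_t=\frac{1}{(t+2)B(r)}\sum_{k\ge t}\frac1{k^2\bar r_k}
$$
has $\Err_t\le\frac92B(r)\,r_t$ for all $t$.
\item[(iii)] If $B(r)<\infty$ and $r$ is regular, then SGD with $\alpha_t=1/(B(r)\,t\,r_t)$ has $\Err_t\le\frac{11}2B(r)\,r_t$ for all $t$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} (i) Lemmas \ref{lem:oned} and \ref{lem:h} give
\begin{equation}\label{eq:phi}
\Err_t\ge\frac1{160\,\Phi_t}.
\end{equation}
Since $\Phi_t$ is nondecreasing, $1/\bar r_t\le160K\Phi_t$. By Lemma \ref{lem:h}, $B(r)\le160\sqrt8\,K\le453K$.

(ii) Put $\eta_t=(t+2)\alpha_t$, which is positive and nonincreasing. By (\ref{eq:hb}),
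$$
\z_{t+1}=\w_t+(t+2)(\w_{t+1}-\w_t)=\z_t-\eta_t\hg_t .
$$
Lemma \ref{lem:classic}(a) with $a_k=1/(B(r)k\bar r_k)$ gives $\sum_t\eta_t^2\le4$, and hence $\eta_1\le2$. Since $\bar r$ is nonincreasing and $\sum_{k\ge t}k^{-2}\ge1/t$, we also have $t\eta_t\ge1/(B(r)\bar r_t)$. Lemma \ref{lem:lyap} with $\theta_t=1$ yields
$$
\Err_T\le\tfrac92B(r)\bar r_{T+1}\le\tfrac92B(r)r_T .
$$

Part (iii) is proved in Appendix \ref{app:sgd}. \hfill$\square$

\medskip
We add three remarks on Theorem \ref{thm:main}.
\begin{itemize}
\item For regular targets, nonnegative momentum improves on SGD by at most an absolute constant factor. On a bounded domain, the gain is of order $\sqrt{\log t}$.
\item The schedule $\beta_t=\frac t{t+2}$ is nevertheless universal. Given any cumulative method, apply (ii) with $r_t=1/\Phi_t$. By (\ref{eq:phi}), the resulting HB method matches the given one at every $t$, up to an absolute factor.
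\item As usual in worst-case bounds, the hard function depends on $t$. For a non-adaptive cumulative method and a finite target with $B(r)=\infty$, one function on $\ell^2$ suffices. Choose times $t_k\to\infty$ and instances $f_k$ from Lemma \ref{lem:oned} with error at least $k2^kr_{t_k}$ at time $t_k$. Let $f(\w)=\sum_{k\ge1}2^{-k}f_k(2^{k/2}w_k)$, with the $k$-th oracle scaled by $2^{-k/2}$. Then $M=R=1$, the coordinates evolve separately, and the error at time $t_k$ is at least $kr_{t_k}$.
\end{itemize}

One might blame the lower bound on the noise, or on the choice of the last iterate. The next theorem shows that neither is responsible. We replace noise by subgradients pointing in fresh orthogonal directions, a device that goes back to \citet{ny} and is also used by \citet{harvey} and \citet{bassily}. At a kink, the oracle may return any subgradient.

\begin{Theorem}\label{thm:any}
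Consider a cumulative method that is non-adaptive or norm-adaptive. For every $T$ there are two polyhedral convex functions $f_+$ and $f_-$, with minimum $0$ and with exact subgradient oracles satisfying Assumption 1, such that the following hold. The first $T$ iterates, function values and subgradients are the same for both functions, and
$$
\frac{f_+(\x)+f_-(\x)}2\ge\frac1{256\,\Phi_T}\qquad\text{for every point }\x .
$$
Consequently, if some output computed from the first $T$ oracle answers has worst-case expected error at most $Kr_T$ for every $T$, then $K\ge B(r)/725$.
\end{Theorem}

\noindent{\bf Proof.} Put $\gamma=1/(256\Phi_T)$. Let $J$ be the set of $j$ for which $G_j\cap[1,T]$ is nonempty, and let $p_j$ and $q_j$ be its first and last elements. Note that $0\in J$. Put $L_j=S_{q_j}+2^j$. By (\ref{eq:h}),
\begin{equation}\label{eq:L}
\sum_{j\in J}4^{-j}L_j\le2\Phi_T .
\end{equation}
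We first construct a convex $F$ with $F(\w_t)\ge\gamma$ for all $t\le T$. It is a sum of nonnegative functions of separate blocks of variables, and block $j$ keeps $F$ large during $G_j$. We compute with the deterministic coefficients $H_{t,s}$. This is justified below, where all subgradients are given norm one.

\emph{Block $0$} has one variable, with $F_0(x)=2\gamma(1-2x)_+$. Its subgradients lie in $[-4\gamma,0]$. For $t\le q_0$ the variable is at most $4\gamma S_t\le8\gamma\Phi_T=\frac1{32}$, so $F_0\ge\gamma$.

\emph{Block $j\in J\setminus\{0\}$} has variables $\x\in\R^T$. Let $W(\x)=\max\{0,-x_1,\dots,-x_T\}$, and set
$$
b_j=\sqrt{64\gamma4^{-j}L_j},\qquad c_s=\frac{b_jH_{p_j,s}}2,\qquad u_s=\frac{c_s}{2L_j},
$$
$$
F_j(\x)=b_jW(\x)+\sum_su_s(x_s-c_s)_+ .
$$
Since $\|H_{p_j}\|<2^j\le L_j$, we have $\|u\|\le b_j/4$, so $F_j$ is $\frac54b_j$-Lipschitz. Write $x_{t,s}$ for coordinate $s$ of this block at time $t$. At times $t\le q_j$ the oracle returns
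\begin{equation}\label{eq:sub}
-b_j\e_t+\sum_{s:\ x_{t,s}>c_s}u_s\e_s ,
\end{equation}
and at later times it returns any subgradient of $F_j$. For $t\le q_j$ we have $u_sS_t\le c_s/2$, so (\ref{eq:lin}) gives
\begin{equation}\label{eq:sand}
b_jH_{t,s}-\frac{c_s}2\le x_{t,s}\le b_jH_{t,s}.
\end{equation}

We check that (\ref{eq:sub}) is a subgradient. If $x_{k,s}\le c_s$ for all $k<t$, then $x_{t,s}=b_jH_{t,s}\ge0$. Otherwise $c_s<x_{k,s}\le b_jH_{k,s}\le b_jH_{t,s}$ for some $k<t$, and (\ref{eq:sand}) again gives $x_{t,s}\ge0$. Moreover $x_{t,t}=0$, because $H_{t,t}=0$. Hence $-\e_t$ is a subgradient of $W$ at time $t$, as required.

For $p_j\le t\le q_j$ we have $b_jH_{t,s}\ge2c_s$, so $x_{t,s}\ge\frac32c_s$. At these times
$$
F_j\ge\sum_s\frac{u_sc_s}2=\frac{b_j^2\|H_{p_j}\|^2}{16L_j}\ge\frac{b_j^24^j}{64L_j}=\gamma .
$$

\emph{Normalization.} By (\ref{eq:L}), $\sum_jb_j^2\le\frac12$. The blocks so far therefore contribute a subgradient of squared norm at most $16\gamma^2+\frac{25}{32}<1$. Add one more block in $\R^T$ with the function $W$. There the oracle returns $-a_t\e_t$, where $a_t\in[0,1]$ makes the total norm exactly one. Coordinate $s$ of this block equals $a_sH_{t,s}$ at time $t$, so this is a valid subgradient.

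We now have a convex $F$ and unit vectors $\g_t\in\partial F(\w_t)$, with $F(\w_t)\ge\gamma$ for all $t\le T$. Also $F(\frac12\e_0)=0$, where $\e_0$ spans block $0$.

\emph{Hiding the minimizer.} Add a coordinate $x_*$ on which $F$ does not depend, and set
$$
f_\pm(\x)=\max\Big\{0,\ \gamma(1\mp2x_*),\ \max_{t\le T}\big[F(\w_t)+\langle\g_t,\x-\w_t\rangle\big]\Big\}.
$$
Both functions are $1$-Lipschitz. The bracketed affine functions lie below $F$, so $f_\pm$ vanishes at $\frac12(\e_0\pm\e_*)$. The iterates $\w_1,\dots,\w_T$ have $x_*=0$. Hence $f_\pm(\w_t)=F(\w_t)$ and $\g_t\in\partial f_\pm(\w_t)$ for $t\le T$. Finally, the middle terms give $f_++f_-\ge2\gamma$ everywhere.

Any output has the same distribution for $f_+$ and $f_-$, so its expected error is at least $\gamma$ for one of them. As in Theorem \ref{thm:main}(i), this implies $B(r)\le256\sqrt8\,K\le725K$. \hfill$\square$

\medskip
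A negative $\beta_t$ reverses the velocity and can cancel part of the earlier displacement, so the method is no longer cumulative. However, later steps can change the coefficients of old gradients in only one direction. Appendix \ref{app:signed} shows that this is not enough.

\begin{Theorem}\label{thm:signed}
For arbitrary real sequences $\alpha_t$ and $\beta_t$, HB (\ref{eq:hb}) satisfies
$$
\limsup_{t\to\infty}\ \Err_t\sqrt{\frac t{\log t}}=\infty .
$$
\end{Theorem}

\section{Extension to Weight Decay}\label{sec:wd}

The lower bounds suggest that old gradients must be actively removed from the iterate. Decoupled weight decay \citep{adamw} does this. With $\vv_0=\mathbf 0$ and predetermined $\lambda_t\in[0,1)$, consider
\begin{equation}\label{eq:hbw}
\vv_t=\beta_t\vv_{t-1}-\alpha_t\hg_t,\qquad\w_{t+1}=(1-\lambda_t)\w_t+\vv_t .
\end{equation}
For nonnegative parameters, this method and AdamW both satisfy
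\begin{equation}\label{eq:decay}
H_{t+1,s}\ge(1-\lambda_t)H_{t,s}\ge0 .
\end{equation}
Write $\Pi(n,N)=\prod_{t=n}^{N-1}(1-\lambda_t)$, and define
$$
B_\lambda(r)^2=\sup\Big\{\sum_{t=n}^N\frac1{t^2r_t^2}\ :\ 1\le n\le N,\ \Pi(n,N)\ge\frac12\Big\}.
$$

\begin{Theorem}\label{thm:wd}
(i) If a linear method, adaptive or not, satisfies (\ref{eq:decay}) and has $\Err_t\le Kr_t$ for all $t$, then $K\ge B_\lambda(r)/1811$.

(ii) Put $\ell_t=(t+2)\lambda_t$ for $t\ge0$. Suppose that $\ell_0\le\frac12$ and $0\le\ell_{t-1}-\ell_t\le\lambda_{t-1}/2$ for $t\ge1$. Let $r$ be regular with $B_\lambda(r)<\infty$, and set
$$
\beta_t=\frac t{t+2}\cdot\frac{1-\ell_t}{1-\ell_{t-1}},\qquad
\alpha_t=\frac{(1-\lambda_{t-1})\beta_t}{B_\lambda(r)\,t^2r_t}.
$$
Then (\ref{eq:hbw}) has $\Err_t\le\frac72B_\lambda(r)\,r_t$ for all $t$.
\end{Theorem}

The momentum in part (ii) cannot be dropped. The next result carries the lower bound of \citet{ks} over from projection to arbitrary weight decay, and its proof adapts theirs.

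\begin{Theorem}\label{thm:nomom}
There is an absolute constant $c>0$ such that (\ref{eq:hbw}) with $\beta_t\equiv0$ and any predetermined $\alpha_t\ge0$ and $\lambda_t\in[0,1)$ satisfies
$$
\limsup_{t\to\infty}\ \Err_t\sqrt{\frac t{\log t}}\ge c .
$$
\end{Theorem}

These two theorems have the following consequences.
\begin{itemize}
\item If $\Err_t=O(1/\sqrt t)$, then $N/n$ is bounded over all intervals with $\Pi(n,N)\ge\frac12$. Thus $\Pi(1,t)$ must decay at least polynomially in $t$. In particular, AdamW with $\lambda_t=o(1/t)$ is never optimal.
\item Weight decay of order $1/t$ is sufficient. The choice $\lambda_t=\frac1{2(t+2)}$ gives $\Err_t=O(1/\sqrt t)$ with the unchanged momentum parameter $\beta_t=\frac t{t+2}$. This endpoint has the rate already obtained by \citet{ns} and \citet{llo}. What is new is its necessity and the trade-off below it.
\end{itemize}

\section{Examples}

We now evaluate the bounds for some common schedules and targets.

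\paragraph{The standard step sizes.} SGD with $\alpha_t=1/\sqrt t$ has $H_{t,s}=1/\sqrt s$. The HB schedule of \citet{tao21} has $H_{t,s}=\frac{t-s}{(t+1)\sqrt s}$. In both cases $\|H_t\|^2$ is of order $\log t$. In (\ref{eq:h}), $h_s^{(j)}$ vanishes unless $2^j>\|H_s\|$, so $h_s=O(1/(\sqrt s\log s))$ and $\Phi_T=O(\sqrt T/\log T)$. By Theorem \ref{thm:any}, every output of either method has worst-case error $\Omega(\log T/\sqrt T)$, even with exact subgradients. This matches the textbook bound for the subgradient method, and Lemma \ref{lem:lyap} for HB.

\paragraph{The threshold.} Let $r_t=\sqrt{\log t/t}\,(\log\log t)^a$ for large $t$. Then $B(r)<\infty$ if and only if $a>\frac12$. For $a>\frac12$, SGD attains $O(r_t)$. For $a\le\frac12$, no cumulative method does.

\paragraph{Partial knowledge of the horizon.} Let $r_t=1/\sqrt t$ for $T\le t\le\kappa T$, and $r_t=\infty$ otherwise. Then $B(r)$ is of order $\sqrt{1+\log\kappa}$. This is the price a cumulative method pays for knowing the horizon only up to a factor $\kappa$.

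\paragraph{Warm restarts.} Let $r_t=1/\sqrt t$ when $t$ is a power of two, and $r_t=\infty$ otherwise. Then $B(r)=\infty$. A cumulative method with a cyclic schedule therefore cannot be optimal even at these checkpoints, although this is possible on bounded domains \citep{ks}.

\paragraph{Weak weight decay.} Let $\lambda_t=\frac1{2(t+2)\log^p(t+8)}$ with $0\le p\le1$. This satisfies the conditions of Theorem \ref{thm:wd}(ii). For $r_t=\sqrt{\log^p(t+8)/t}$ we have $2\lambda_t\le(tr_t)^{-2}\le6\lambda_t$, so $B_\lambda(r)<\infty$. Since $\sum_t\lambda_t=\infty$, there are arbitrarily late intervals on which the $\lambda_t$ sum to a number in $[\frac14,\frac12]$. Hence $B_\lambda(r')=\infty$ whenever $r'_t=o(r_t)$. With this weight decay and nonnegative $\alpha_t,\beta_t$, the optimal rate is therefore exactly $\sqrt{\log^pt/t}$.

\section{Conclusion}

Without projection, the rates attainable by HB with nonnegative parameters are described by the single series (\ref{eq:B}), and Adam-type step sizes do not enlarge this set. Momentum alone cannot reach $O(\sqrt{\log t/t})$, weight decay alone cannot go below that order, and together they attain $O(1/\sqrt t)$. Momentum controls the effect of recent gradients, while weight decay controls the displacement left by old ones.

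Two questions remain open. For signed momentum we have not proved the exact series test: Theorems \ref{thm:main} and \ref{thm:signed} leave a gap of $(\log\log t)^{1/2+o(1)}$. Our lower bounds also do not cover step sizes that depend on function values or on the distance travelled.

\appendix
\section{Supplementary Material}

\subsection{Proof for Theorem \ref{thm:main}(iii)}\label{app:sgd}

We use the suffix averages of \citet{sz}, in the weighted form of \citet{ks}. Fix $T$, let $\delta_j=\E f(\w_j)-f(\w^*)$, and put
$$
\tau_k=\sum_{j=k}^T\alpha_j,\qquad Q_k=\sum_{j=k}^T\alpha_j^2,\qquad A_k=\frac1{\tau_k}\sum_{j=k}^T\alpha_j\delta_j .
$$
For any point $\x$ determined by $\hg_1,\dots,\hg_{k-1}$, expanding $\|\w_{j+1}-\x\|^2$ and summing gives
$$
2\sum_{j=k}^T\alpha_j\E[f(\w_j)-f(\x)]\le\E\|\w_k-\x\|^2+Q_k .
$$
Taking $k=1$ and $\x=\w^*$ gives $A_1\le(1+Q_1)/(2\tau_1)$. Taking $\x=\w_k$ gives $A_k-\delta_k\le Q_k/(2\tau_k)$. Hence, for $k<T$,
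$$
A_{k+1}-A_k=\frac{\alpha_k(A_k-\delta_k)}{\tau_{k+1}}\le\frac{Q_k}2\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big).
$$
Summing over $k$ and using $A_T=\delta_T$, we obtain
\begin{equation}\label{eq:sgd}
\delta_T\le\frac1{2\tau_1}+\frac12\sum_{j=1}^T\frac{\alpha_j^2}{\tau_{\min(j+1,T)}} .
\end{equation}

Since $r$ is regular, $\sum_t\alpha_t^2=1$, the sequence $t\alpha_t$ is nondecreasing, and $\sqrt t\,\alpha_t$ is nonincreasing. In particular $\tau_1\ge T\alpha_T$ and $\tau_{\min(j+1,T)}\ge\max(T-j,1)\,\alpha_T$. With $\mathcal H=\sum_{j\le T}1/j$, we also have $1\ge Q_1\ge T\alpha_T^2\mathcal H$.

The first term of (\ref{eq:sgd}) is at most $1/(2T\alpha_T)$. The indices $j\le T/2$ contribute at most $1/(T\alpha_T)$. For $j>T/2$ we have $\alpha_j\le2\alpha_T$, so these indices contribute at most
$$
2\alpha_T(1+\mathcal H)\le4\alpha_T\mathcal H\le\frac4{T\alpha_T}.
$$
Therefore $\delta_T\le\frac{11}{2T\alpha_T}=\frac{11}2B(r)r_T$. \hfill$\square$

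\subsection{Proof for Theorem \ref{thm:signed}}\label{app:signed}

The key step shows that a long period of good performance leaves a displacement which no later choice of parameters can cancel.

\begin{Lemma}\label{lem:window}
Consider HB with real parameters. Let $0<\sigma\le1$ and $m\ge1$, and let $n,N$ be positive integers with $N\ge(5/\sigma)^6n$. Suppose that
$$
S_t\ge\sigma\rho_t^2\sqrt t\quad\text{and}\quad\rho_t^2\ge m\qquad\text{for }n\le t\le N .
$$
Then $\sum_{n\le s<N}H_{T,s}^2\ge\sigma^2m^2/16$ for every $T\ge N$.
\end{Lemma}

\noindent{\bf Proof.} Put $y_s=H_{T,s}$ and $\varepsilon=(\sum_{n\le s<N}y_s^2)^{1/2}$. Suppose that $\varepsilon<\sigma m/4$. Let $n'=\lceil16n/\sigma^2\rceil\le17n/\sigma^2$, so that $N\ge(5/\sigma)^4n'$. For $n'\le t\le N$ define
$$
X_t=\sum_{n\le s<t}|y_s-H_{t,s}|,\qquad Y_t=\sum_{n\le s<n'}|y_s-H_{t,s}| .
$$
By the Cauchy--Schwarz inequality and $\sqrt n\le\sigma\sqrt t/4$,
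\begin{equation}\label{eq:X}
X_t\ge S_t-\sqrt n\,\rho_t-\sqrt t\,\varepsilon\ge\tfrac12\sigma\rho_t^2\sqrt t>0 .
\end{equation}

For $s\le t\le k$ we have
$$
H_{k+1,s}-H_{k,s}=\beta_{t+1}\cdots\beta_k\,(H_{t+1,s}-H_{t,s}),
$$
and the scalar factor does not depend on $s$. Hence, for $n'\le t<N$, the vectors
$$
(y_s-H_{t,s})_{n\le s\le t}\qquad\text{and}\qquad(y_s-H_{t+1,s})_{n\le s\le t}
$$
are multiples of one vector. Their $\ell^1$ norms are $X_t+|y_t|$ and $X_{t+1}$, and both are positive. The coordinates $s<n'$ carry the same fraction of each norm, so
$$
\frac{Y_{t+1}}{X_{t+1}}=\frac{Y_t}{X_t+|y_t|}.
$$

Let $L=\log(N/n')$. Using $Y_{n'}=X_{n'}$, then (\ref{eq:X}), and then the Cauchy--Schwarz inequality,
$$
\frac{X_N}{Y_N}=\prod_{t=n'}^{N-1}\Big(1+\frac{|y_t|}{X_t}\Big)
\le\exp\Big(\frac2{\sigma m}\sum_{t=n'}^{N-1}\frac{|y_t|}{\sqrt t}\Big)
\le e^{\frac12\sqrt{1+L}}\le e^{1/2}\Big(\frac N{n'}\Big)^{1/4}.
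$$
On the other hand, $Y_N\le\sqrt{n'}(\varepsilon+\rho_N)\le\frac54\sqrt{n'}\rho_N^2$. With (\ref{eq:X}) this gives
$$
\frac{X_N}{Y_N}\ge\frac{2\sigma}5\Big(\frac N{n'}\Big)^{1/2}.
$$
Hence $(N/n')^{1/4}\le\frac52e^{1/2}/\sigma<5/\sigma$, a contradiction. \hfill$\square$

\medskip\noindent{\bf Proof for Theorem \ref{thm:signed}.} Suppose that $\Err_t\le K\sqrt{\log t/t}$ for all large $t$. If $S_t<\rho_t$, Lemma \ref{lem:oned} gives $\Err_t\ge1/40$. So for large $t$ we have $S_t\ge\rho_t$, and the same lemma gives
$$
S_t\ge\frac{\rho_t^2}{40\,\Err_t}\ge\frac{\rho_t^2\sqrt t}{40K\sqrt{\log t}} .
$$
Put $n_i=(i!)^4$ and $\sigma_i=1/(40K\sqrt{\log n_{i+1}})$. Then $\sigma_i^{-2}$ is of order $i\log i$. For all $i$ from some $i_0$ on, we therefore have
$$
\sigma_i\le1,\qquad \frac{n_{i+1}}{n_i}=(i+1)^4\ge\Big(\frac5{\sigma_i}\Big)^6,\qquad S_t\ge\sigma_i\rho_t^2\sqrt t\quad(n_i\le t\le n_{i+1}).
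$$

Define $m_{i_0}=1$ and $m_{i+1}=m_i+\sigma_i^2m_i^2/16$. Induction on $i$, using Lemma \ref{lem:window} on $[n_i,n_{i+1}]$, gives
$$
\rho_T^2\ge1+\sum_{s<n_i}H_{T,s}^2\ge m_i\qquad\text{for all }T\ge n_i .
$$
Since $S_t\le\sqrt t\,\rho_t$, we also have $\sigma_i\rho_{n_i}\le1$, and hence $\sigma_i^2m_i\le1$. It follows that
$$
\frac1{m_i}-\frac1{m_{i+1}}=\frac{\sigma_i^2}{16+\sigma_i^2m_i}\ge\frac{\sigma_i^2}{17}.
$$
Thus $\sum_{i\ge i_0}\sigma_i^2\le17$. This contradicts the divergence of $\sum_i1/(i\log i)$. \hfill$\square$

\subsection{Proof for Theorem \ref{thm:wd}}

(i) Fix $n\le N$ with $\Pi(n,N)\ge\frac12$. Define $\tilde H_t=H_t/\Pi(n,t)$ for $n\le t\le N$. Put $\tilde H_t=0$ for $t<n$ and $\tilde H_t=\tilde H_N$ for $t>N$. By (\ref{eq:decay}), $\tilde H$ is cumulative. Let $\tilde\rho_t,\tilde S_t,\tilde\Phi_t$ be the associated quantities.

For $n\le t\le N$ we have $H_t\le\tilde H_t\le2H_t$ coordinatewise. Lemmas \ref{lem:oned} and \ref{lem:h} then give
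$$
\frac1{Kr_t}\le\frac{20(\rho_t+S_t)}{\rho_t^2}\le\frac{80(\tilde\rho_t+\tilde S_t)}{\tilde\rho_t^2}\le640\,\tilde\Phi_t .
$$
Hence $\sum_{t=n}^N(tr_t)^{-2}\le8\cdot640^2K^2\le1811^2K^2$.

(ii) From (\ref{eq:hbw}) and $\z_t=(t+1)\w_t-t\w_{t-1}$ we obtain
$$
(1-\lambda_{t-1})\z_t=(1-\ell_{t-1})\w_t+t\vv_{t-1},\qquad
\z_{t+1}=(1-\ell_t)\w_t+(t+2)\vv_t .
$$
With the stated parameters, these identities give $\z_{t+1}=\theta_t(\z_t-\eta_t\hg_t)$, where
$$
\theta_t=(1-\lambda_{t-1})\frac{1-\ell_t}{1-\ell_{t-1}},\qquad\eta_t=\frac1{B_\lambda(r)\,t\,r_t}.
$$
The inequality $\theta_t\le1$ is equivalent to $\ell_{t-1}-\ell_t\le\lambda_{t-1}(1-\ell_t)$, which follows from the assumptions. Since $\ell_t\le\ell_{t-1}\le\frac12$ and $r$ is regular,
$$
\theta_t\ge1-\lambda_{t-1}\ge1-\frac1{2(t+1)}\ge\sqrt{\frac t{t+1}}\ge\frac{\eta_{t+1}}{\eta_t}.
$$
So Lemma \ref{lem:lyap} applies.

Telescoping gives $\prod_{k=t}^T\theta_k\le2\Pi(t,T)$. For each $i\ge0$, the times $t\le T$ with $2^{-i-1}<\Pi(t,T)\le2^{-i}$, if there are any, form an interval $[n,N]$ with $\Pi(n,N)\ge\frac12$. On this interval $\sum_t\eta_t^2\le1$. Therefore
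$$
\sum_{t=1}^T\eta_t^2\prod_{k=t}^T\theta_k\le2\sum_{i\ge0}2^{-i}=4 .
$$
Also $\eta_1\le1$. Lemma \ref{lem:lyap} now gives $\Err_T\le\frac72B_\lambda(r)r_{T+1}\le\frac72B_\lambda(r)r_T$. \hfill$\square$

\subsection{Proof for Theorem \ref{thm:nomom}}

Fix a power of two $T$ and put $y_s=H_{T,s}$, so that $0\le y_s\le\alpha_s$. Without momentum, $H_{t,s}=y_s/\Pi(t,T)$ for $s<t\le T$. We first show that if $n<t\le T$, $\Delta>0$ and $\Delta\ge\max_{n\le s<t}y_s$, then
\begin{equation}\label{eq:recent}
\Err_t\ge\frac19\sum_{s=n}^{t-1}\frac{y_s^2}{\Delta+y_s+\dots+y_{t-1}} .
\end{equation}

Let $Z_s=\Delta+y_s+\dots+y_{t-1}$, with $Z_t=\Delta$, and let $u_s=y_s/(3Z_s)$ for $n\le s<t$. Then
$$
9\|u\|^2\le\Delta\sum_{s=n}^{t-1}\Big(\frac1{Z_{s+1}}-\frac1{Z_s}\Big)\le1 .
$$
Hence $f(\x)=\frac23W(\x)+\sum_{s=n}^{t-1}u_s(x_s)_+$ is $1$-Lipschitz, where $W$ is as in the proof of Theorem \ref{thm:any}. Its minimum is $0$, attained at the origin. Let the oracle return $\mathbf 0$ before time $n$, and return $-\frac23\e_k+\sum_{n\le s<k}u_s\e_s$ at times $n\le k<t$. At a time $k\le t$, the coordinates outside $[n,k)$ vanish, and for $n\le s<k$,
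$$
x_{k,s}=\frac1{\Pi(k,T)}\Big(\frac23y_s-u_s\sum_{s<i<k}y_i\Big)\ge\frac{y_s}3\ge0 .
$$
So the answers are valid subgradients, and $f(\w_t)\ge\sum_su_sy_s/3$. This proves (\ref{eq:recent}). Taking $n=t-1$ and $\Delta=y_{t-1}$ shows that $y_{t-1}\le18\Err_t$; this is trivial if $y_{t-1}=0$.

Now suppose that $\Err_t\le\varepsilon\sqrt{\log t/t}$ for all large $t$. Take a large $n$ with $2n\le T$, and put
$$
E=\varepsilon\sqrt{\log(2n)/n},\qquad\Delta=18E,\qquad P=\sum_{n\le s<2n}y_s .
$$
Then $\Err_t\le E$ for $n<t\le2n$, and $y_s\le\Delta$ for $n\le s<2n$. We use the inequality $\frac{y}{Z+y}\ge\frac12\log\frac{Z+y}Z$, valid for $0\le y\le Z$. Multiplying (\ref{eq:recent}) by $y_{t-1}$ and summing over $n<t\le2n$ gives
$$
EP\ge\frac1{18}\sum_{s=n}^{2n-1}y_s^2\log\Big(1+\frac{y_s+\dots+y_{2n-1}}\Delta\Big)\ge\frac{P^2}{72n}\log\Big(1+\frac P{2\Delta}\Big).
$$
For the last step, keep only the indices $s$ whose tail sum is at least $P/2$. Their $y_s$ add up to at least $P/2$, so their squares add up to at least $P^2/(4n)$.

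If $P\ge1$ and $n$ is large, the last logarithm is at least $\frac13\log(2n)$, and then
$$
P\le216\,\varepsilon\sqrt{n/\log(2n)} .
$$
For large $n$ this bound also holds when $P<1$. The threshold on $n$ does not depend on $T$. Summing over dyadic $n$, and using $y_s\le\alpha_s$ below the threshold, we obtain
$$
S_T\le C_0+C\varepsilon\sqrt{T/\log T},
$$
where $C$ is absolute and $C_0$ does not depend on $T$. Lemma \ref{lem:oned} implies $20\,\Err_T(1+S_T)\ge1$. Letting $T\to\infty$ gives $20C\varepsilon^2\ge1$, so the theorem holds with $c=(20C)^{-1/2}$. \hfill$\square$

\end{document}
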